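# A Computational Zero-One Law for Low Rank Approximation with Monotone or Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For which losses $g$ can one efficiently find a matrix $B$ of rank $\mathrm{poly}(k\log n)$ whose cost $\sum_{i,j}g(A_{ij}-B_{ij})$ is within a $\mathrm{poly}(k\log n)$ factor of the best rank-$k$ cost? Song, Woodruff and Zhong showed that column subset selection gives such a matrix when $g$ is approximately monotone and satisfies an approximate triangle inequality. Their converse consists of examples and applies only to column subsets.

We prove dichotomies that apply to all algorithms. Efficiency is required uniformly over the scale of the data, and the lower bounds assume that 3SAT has no quasi-polynomial size circuits at any large input length.

An approximately monotone loss is tractable if and only if it satisfies the approximate triangle inequality. If it does not, then no approximation factor depending only on $n$ is attainable with rank $\mathrm{poly}(k\log n)$, even for $k\le\log n$.

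For asymmetric losses, neither property is necessary. Given a cost budget, we achieve rank and approximation factor $\mathrm{poly}(k,\log n,H)$ for every unimodal loss, where $H$ is the constant in a *one-sided* triangle inequality. This covers the Gumbel loss $e^x-x-1$, for which every proper column subset can fail. The same quantity yields a dichotomy for all convex losses at a coarser resolution: either rank and factor $\mathrm{poly}(k)2^{(\log n)^{o(1)}}$ are attainable, or $\mathrm{poly}(k)2^{(\log n)^{\gamma}}$ is unattainable for some $\gamma>0$.

## 1 Introduction

Suppose a rank-$k$ matrix is observed through independent noise with density proportional to $e^{-g}$. Maximum likelihood estimation then minimizes $\|A-B\|_g=\sum_{i,j}g(A_{ij}-B_{ij})$ over rank-$k$ matrices $B$. Gaussian noise leads to the singular value decomposition. Other noise leads to generalized low rank models [UHZB16], where one settles for approximation and often allows a somewhat larger output rank.

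Song, Woodruff and Zhong [SWZ19] asked which functions $g$ admit efficient algorithms of this kind. They identified two structural properties, approximate monotonicity and an approximate triangle inequality, under which $O(k\log n)$ columns of $A$ span a $\mathrm{poly}(k)$-approximation. For each property, they also exhibited a loss that lacks it and has no good column subset.

This leaves their computational question open. On their counterexamples, a good low rank matrix is easy to find once it is allowed to leave the span of a few columns. An obstacle to column selection therefore need not be an obstacle to approximation.

**Question 1.1.** Which losses admit an efficient bicriteria low rank approximation algorithm *of any kind*? Are the two structural properties necessary?

**Notation.** Logarithms are base 2. A *loss* is a function $g:\mathbb R\to\mathbb R_{\ge0}$ with $g(0)=0$. We write $\mathrm{OPT}_k(A)=\inf\{\|A-B\|_g:\operatorname{rank}B\le k\}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms. The norm $\gamma_2(X)$ is the least $\Gamma$ such that $X_{ij}=\langle u_i,v_j\rangle$ with all $\|u_i\|_2^2,\|v_j\|_2^2\le\Gamma$.

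### 1.1 Our Results

An arbitrary loss need not be computable. We therefore classify losses through a gap problem and allow information about $g$ to be hard-wired.

**Definition 1.2.** Let $r,\alpha$ be functions of $k$ and $n$. A loss $g$ is *$(r,\alpha)$-tractable* if, for all $k\le n$, every scale $\lambda>0$ and every budget $\Omega>0$, some Boolean circuit of size $\mathrm{poly}(n)$ does the following. Given an $n\times n$ integer matrix $A$ with entries of magnitude at most $2^n$, it

- accepts if $\mathrm{OPT}_k(\lambda A)<\Omega$, and
- rejects if $\mathrm{OPT}_r(\lambda A)>\alpha\Omega$.

The size bound must not depend on $k$, $\lambda$ or $\Omega$.

Uniformity in $\lambda$ means that the guarantee does not depend on the units of the data. The approximation guarantee of [SWZ19] has this feature. Our lower bounds use the following assumption.

**Hypothesis 1.3.** For every constant $c$ and all sufficiently large $\nu$, no circuit of size $2^{(\log\nu)^c}$ decides 3SAT on inputs of length $\nu$.

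#### 1.1.1 A Zero-One Law

**The two earlier properties.** A loss is *approximately monotone* if $g(x)\le Cg(y)$ whenever $|x|\le|y|$, for some constant $C$. It satisfies the *approximate triangle inequality* if $g(x+y)\le C(g(x)+g(y))$ for all $x,y$, for some constant $C$. Iterating this gives the many-term inequality of [SWZ19] with a polynomial constant.

**Unimodality.** A loss is *unimodal* if it is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Then $g(y)\le\max\{g(x),g(z)\}$ whenever $y$ lies between $x$ and $z$. Convex losses are unimodal. An approximately monotone $g$ is within a constant factor of the even unimodal loss $\sup_{|y|\le|x|}g(y)$.

**One-sided triangle inequality.** For unimodal $g$ and $t>0$, let
$$w(t)=\sup\{|x|:g(x)\le t\}.$$
For an integer $L\ge0$, let $H_g(L)$ be the least integer $H\ge2$ with the following property. For every $t>0$ with $w(t)<\infty$, there is a sign $\sigma\in\{\pm1\}$ such that
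$$g\big(x+\sigma w(t)/H\big)\le H\max\{g(x),t\}\qquad\text{whenever }g(x)\le2^Lt. \tag{1}$$
If there is no such integer, set $H_g(L)=\infty$. By unimodality, the property holds for every $H\ge H_g(L)$. Informally, residuals can be pushed a little at moderate cost in at least one of the two directions.

**Table 1.** Examples. The last column is justified in Appendix B.1.

| Loss | Approx. monotone | Approx. triangle | $H_g(L)$ |
|---|---|---|---|
| Huber, $\ell_p$, Cauchy, Tukey, quantile | yes | yes | $O(1)$ |
| $x^2$ for $x\ge0$, and $-x$ for $x<0$ | no | yes | $\le4$ |
| Gumbel (LINEX): $e^x-x-1$ | no | no | $\le4$ |
| $e^{\lvert x\rvert}-1$, $\cosh x-1$ | yes | no | $\infty$ |
| Insensitive: $\max\{\lvert x\rvert-1,0\}$ | yes | no | $\infty$ |

**Zero-one law (sufficient conditions).** Our algorithm accesses $g$ by testing inequalities $g(x)\le u$. For each level $t$ that it uses, it also needs a rational 2-approximation of $w(t)$. If $w(t)=\infty$, it needs to know on which side the sublevel set is unbounded.

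**Theorem 1.4.** Let $g$ be unimodal and let $H\ge H_g(\lceil2\log n\rceil)$ be an integer. There is a randomized algorithm that takes $A\in\mathbb Q^{n\times n}$, $k$, $H$ and a budget $\Omega>0$. It either reports failure or returns $B$ with
$$\operatorname{rank}B\le\kappa,\qquad\|A-B\|_g\le\kappa\Omega,\qquad\text{where }\kappa=(kH\log n)^{O(1)}.$$
If $\mathrm{OPT}_k(A)<\Omega$, it succeeds with probability at least $0.99$. Its running time is polynomial in the bit length of the input and of the estimates of $w$. Moreover, $g$ is $(\kappa,\kappa)$-tractable.

Every success certifies its cost, so the budget can be searched over powers of two. No regression solver for $g$ is assumed.

For the Gumbel loss, Theorem 1.4 gives rank and factor $\mathrm{poly}(k\log n)$. Column selection gives no factor depending only on $n$. Indeed, if $A=TI_n$ with $T>0$, then the constant matrix with entries $T$ costs at most $n^2T$, whereas every proper column subset costs at least $e^T-T-1$.

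**Zero-one law (necessary conditions).** For approximately monotone losses, the triangle inequality is exactly the dividing line.

**Theorem 1.5.** Let $g$ be an approximately monotone loss.

1. If $g$ satisfies the approximate triangle inequality, it is tractable with $r=\alpha=\mathrm{poly}(k\log n)$.
2. Otherwise, under Hypothesis 1.3, it is not $((k\log n)^D,\alpha(n))$-tractable for any constant $D$ and any function $\alpha$. This holds already for $k\le\log n$.

Under the hypothesis, an approximately monotone loss therefore has a good small column subset whenever it is tractable at all. For convex losses, the growth of $H_g$ decides.

**Theorem 1.6.** Let $g$ be a convex loss, or more generally a unimodal loss with $w(2t)\le Cw(t)$ for a constant $C$ and all $t>0$.

1. If $\log H_g(L)=L^{o(1)}$, then $g$ is tractable with $r=\alpha=\mathrm{poly}(k)\,2^{(\log n)^{o(1)}}$.
2. Otherwise, under Hypothesis 1.3, there is $\gamma>0$ such that $g$ is not tractable with $r=\alpha=k^D2^{(\log n)^\gamma}$, for any constant $D$.

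The results have three limits.

- Theorem 1.6 does not decide whether $\mathrm{poly}(k\log n)$ is attainable when $H_g(L)$ is superpolynomial but at most $2^{L^{o(1)}}$.
- If the triangle inequality fails very slowly, the hard instances occur at extreme scales $\lambda$. For the last two rows of Table 1 and $\alpha\le2^n$, the scale can be a rational of polynomial length.
- The polynomial in Theorem 1.4 is large. Where column selection applies, it gives better ranks and factors.

#### 1.1.2 Lower Bound on the Rank

Both hardness results start from a gap for graphs. We say that a real matrix $B$, indexed by the vertices of $G$, *$\eta$-represents* $G$ if

- all entries lie in $[-2,2]$,
- all diagonal entries are at least $1/2$, and
- $|B_{xy}|\le\eta$ whenever $x$ and $y$ are adjacent.

Symmetry is not required.

**Theorem 1.7.** There is an absolute integer $c_0\ge1$ with the following property. For integers $f\ge6$ and $m\ge1$, put
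$$Z=(2^{f^2}m)^{c_0},\qquad k=Z\,4^{fm},\qquad r=2^{\lfloor f^2m/4\rfloor}.$$
From a 3SAT instance of length $\nu$, one can construct in time $\nu^Z$ a graph $G$ on $N\le\nu^Z$ vertices and a number $\eta$, with $1/\eta$ an integer in $[2,\nu^Z]$, such that:

1. if the instance is satisfiable, then $G$ is $k$-colorable;
2. otherwise, no matrix of rank at most $r$ $\eta$-represents $G$.

Both $N$ and $\eta$ depend only on $\nu,f,m$.

### 1.2 Overview of our Approach and Related Work

**Low rank approximation for general functions.** The column sampling method of [CGK+17, SWZ19] was sharpened by Mahankali and Woodruff [MW21] for $\ell_p$. Woodruff and Yasuda [WY23] improved it for general losses of at least linear growth; see also [BMV23]. Approximation schemes for $\ell_p$ appear in [BBB+19, MW21, WY23, ABH26]. All of these losses satisfy the approximate triangle inequality.

Our algorithm begins with the maximum-volume sampling argument of [CGK+17, SWZ19], applied to both rows and columns. This locates a near-optimal matrix up to a uniform error on most of the rows and columns. That error may be ruinous for a steep loss.

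Inequality (1) shows that, after a constant shift, the near-optimal matrix has a margin within which every perturbation is affordable. A semidefinite program finds a correction with this margin, while discarding a few rows and columns. Random projection then lowers the rank of the correction. Combining $\gamma_2$ with random projection is the method of Lee and Shraibman [LS09] for approximate rank.

**Hardness.** Ban et al. [BBB+19] rule out constant factors for $\ell_p$, $1<p<2$, at output rank $k$, assuming the Small Set Expansion hypothesis. Reductions from coloring to matrix completion go back to Peeters [Pee96] and Hardt et al. [HMRW14].

The closest work to Theorem 1.7 is that of Chawin and Haviv [CH25]. For bounded completion with small error, they prove NP-hardness of distinguishing rank $d$ from rank $2^{(1-o(1))d/2}$, for large constant $d$. A gap between constants does not constrain algorithms that may output rank $\mathrm{poly}(k\log n)$. Guruswami, Ren and Tang [GRT26] obtain growing gaps for linear spaces of matrices over finite fields, where the constraints are not entrywise.

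Our proof system is assembled from known ideas:

- Håstad's linear equations [Hås01];
- covering by several proofs [FK98, Kho01];
- the Samorodnitsky–Trevisan test [ST00] on Hadamard codes [Kho01], analyzed as in [HW03];
- soundness against arbitrary bounded functions, as in [Cha16].

The graph is a power of the conflict graph [FGL+96] of this system.

The additional ingredient is a soundness proof against nonsymmetric low rank matrices. To a set of vertices we attach projectors $P,Q$ onto the approximate spans of its row and column vectors. We show that $\|PQ\|_F^2$ can be made to drop by a factor of about $2^{f^2}$ in each coordinate of the power. A coloring pays only $4^f$ per coordinate.

Finally, a failure of (1) gives two steep walls of $g$ that face opposite directions. They let us impose upper and lower bounds on entries. The walls may lie at very different cost levels, so we use them with different densities.

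## 2 Algorithm for Unimodal Loss Low Rank Approximation

If $H>n$, returning $A$ proves Theorem 1.4. So assume $H\le n$, and set
$$L=\lceil2\log n\rceil,\quad\epsilon=\frac1{2(\lfloor\log n\rfloor+1)},\quad s=\left\lceil\frac{12000Hk^4}{\epsilon}\right\rceil^2,\quad\Gamma=100Hk^3\sqrt s.$$
The following procedure fits most of a submatrix. The full algorithm covers $A$ using $O(\log^2n)$ successful calls.

**Algorithm 1: FitMost$(\mathcal R,\mathcal C)$**, for a set $\mathcal R$ of $a$ rows and a set $\mathcal C$ of $b$ columns.

1. Put $t=10s^2\Omega/(ab)$ and $w=w(t)$. If $w=\infty$, then $g\le t$ on a half-line; return all of $\mathcal R,\mathcal C$ and a constant matrix that moves every residual onto that half-line. Otherwise choose $\rho\in[w/(16H),\,w/(8H)]$.
2. Sample lists $I\in\mathcal R^s$ and $J\in\mathcal C^s$ uniformly and independently.
3. For each $i\in\mathcal R$, find $c_i$ minimizing $\|A_{iJ}-c_i^\top A_{IJ}\|_\infty$ subject to $\|c_i\|_1\le k$. Set $B^0_{ij}=c_i^\top A_{Ij}$.
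4. For each entry $(i,j)$ and each $0\le\ell\le L$, let $\mathrm{lo}_{ij\ell}$ and $\mathrm{hi}_{ij\ell}$ be the smallest and largest integers $e\in[-2\Gamma,2\Gamma]$ with
$$g(A_{ij}-B^0_{ij}-\rho e)\le2^\ell Ht.$$
If there are none, set $\mathrm{lo}_{ij\ell}=2\Gamma$ and $\mathrm{hi}_{ij\ell}=-2\Gamma$.
5. Consider matrices $X$ with $\gamma_2(X)\le\Gamma$ and nonnegative variables $x_i,y_j,z_{ij\ell}$ with
$$\sum_ix_i\le\frac{10ka}s,\qquad\sum_jy_j\le\frac{10kb}s,\qquad\sum_{i,j}z_{ij\ell}\le\frac{ab}{2^\ell},\qquad z_{ijL}=0.$$
Write $\zeta_{ij\ell}=x_i+y_j+z_{ij\ell}$. Among these, find a point that satisfies every constraint
$$\mathrm{lo}_{ij\ell}+3-4\Gamma\zeta_{ij\ell}\le X_{ij}\le\mathrm{hi}_{ij\ell}-3+4\Gamma\zeta_{ij\ell}\tag{2}$$
up to additive error 1. Fail if none is found.
6. By random projection, find $Y$ of rank $O(\Gamma^2\log n)$ with $|Y_{ij}-X_{ij}|\le1$ for all $i,j$. Fail if this check fails.
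7. Put $\theta=1/(12\Gamma)$. Return $\mathcal R'=\{i:x_i\le\theta\}$, $\mathcal C'=\{j:y_j\le\theta\}$, and the restriction of $B^0+\rho Y$ to $\mathcal R'\times\mathcal C'$.

Step 3 is a linear program. Step 5 is performed by minimizing the largest violation of (2), which is a bounded semidefinite program. It takes polynomial time and succeeds whenever (2) is feasible. Step 6 succeeds with probability at least $2/3$ by the Johnson–Lindenstrauss lemma.

Missing proofs are in Appendix A.

### 2.1 Properties of Uniform Row and Column Sampling

We use a standard consequence of Cramer's rule.

**Lemma 2.1.** A finite list of vectors of rank at most $k$ contains at most $k$ vectors that express every vector of the list with coefficients in $[-1,1]$. Consequently, a matrix of rank at most $k$ with entries bounded by $\mu$ can be written as $(\langle u_i,v_j\rangle)_{i,j}$, where $u_i,v_j\in\mathbb R^k$, $\|u_i\|_2\le\sqrt k$ and $\|v_j\|_2\le\mu\sqrt k$.

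For the next two lemmas, suppose that $w<\infty$ and that $A=B^*+\Delta$, with $\operatorname{rank}B^*\le k$ and $\|\Delta\|_g\le\Omega$.

**Lemma 2.2.** With probability at least $1/2$, one can delete at most a $10k/s$ fraction of $\mathcal R$ and of $\mathcal C$ so that, on the remaining rectangle,
$$\gamma_2(B^*-B^0)\le(4k^3+k\sqrt s)\,w.$$

### 2.2 Correctness of the Algorithm

The one-sided triangle inequality is used only in the next lemma.

**Lemma 2.3.** When the conclusion of Lemma 2.2 holds, the program in Step 5 has a point that satisfies (2) exactly.

The quality of the output does not depend on any promise about $A$.

**Lemma 2.4.** Whenever FitMost succeeds, it discards at most $\epsilon a$ rows and $\epsilon b$ columns. Its output has rank at most $s+O(\Gamma^2\log n)$ and cost at most $10s^2H(1+24\Gamma L)\,\Omega$.

## A Missing Proofs in Section 2

### A.1 Proof of Lemma 2.1

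Choose from the list a basis of maximum volume. By Cramer's rule, the absolute value of each coefficient is the volume of another sublist divided by this maximum. Hence it is at most 1.

For the second statement, apply the first to the rows. Let $u_i$ be the coefficient vector of row $i$, and let $v_j$ list the entries of column $j$ in the basis rows. ∎

### A.2 Proof of Lemma 2.2

Restrict all matrices to $\mathcal R\times\mathcal C$. Call an entry *clean* if $g(\Delta_{ij})\le t$, in which case $|\Delta_{ij}|\le w$. At most a $1/(10s^2)$ fraction of the entries are not clean. So all of $I\times J$ is clean with probability at least $9/10$.

Call row $i$ *good* if $\{i\}\times J$ is clean and row $i$ of $B^*$ is a combination of the rows in $I$ with coefficients of $\ell_1$ norm at most $k$. Define good columns symmetrically.

By Lemma 2.1, among any $s+1$ rows at most $k$ fail to be such a combination of the others. By exchangeability, a random row is bad with probability at most $k/(s+1)+1/(10s)\le2k/s$. Markov's inequality shows that the fraction of bad rows is at most $10k/s$ with probability at least $4/5$. The same holds for columns. All three events hold together with probability at least $1/2$.

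Assume that they hold, and let $i$ be a good row. Its exact coefficients for $B^*$ are feasible in Step 3, with objective value at most $(k+1)w$. Hence the minimizer satisfies
$$\|B^*_{iJ}-c_i^\top B^*_{IJ}\|_\infty\le2(k+1)w.$$

Define $E_{ij}=B^*_{ij}-c_i^\top B^*_{Ij}$. The rows of $E$ lie in the row space of $B^*$. So $E$ has rank at most $k$, and its columns satisfy every linear relation that those of $B^*$ satisfy. For good $i$ and $j$, it follows that $|E_{ij}|\le2k(k+1)w\le4k^2w$. By Lemma 2.1, $\gamma_2(E)\le4k^3w$ on the good rectangle.

Finally, $B^*_{ij}-B^0_{ij}=E_{ij}-\langle c_i,\Delta_{Ij}\rangle$. Here $\|c_i\|_2\le k$, and $\|\Delta_{Ij}\|_2\le w\sqrt s$ for good $j$. The triangle inequality for $\gamma_2$ completes the proof. ∎

### A.3 Proof of Lemma 2.3

Let $x$ and $y$ be the indicators of the deleted rows and columns. Let $z_{ij\ell}$ be the indicator of $g(\Delta_{ij})>2^\ell t$. We have $\Omega/t\le ab$ and $2^Lt\ge\Omega$, so these variables meet the conditions in Step 5.

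Let $\sigma$ be the sign in (1) for the level $t$. If $w>0$, put $X=(B^*-B^0)/\rho-4\sigma\mathbf 1\mathbf 1^\top$ on the remaining rectangle, and $X=0$ elsewhere. Then
$$\gamma_2(X)\le16H(4k^3+k\sqrt s)+4\le\Gamma.$$
If $w=0$, then $\rho=0$ and $B^*=B^0$ on that rectangle, and we put $X=0$.

If $\zeta_{ij\ell}\ge1$, then (2) holds because $|X_{ij}|\le\Gamma$. Otherwise $(i,j)$ lies in the remaining rectangle and $g(\Delta_{ij})\le2^\ell t$.

In this case, for $|e-X_{ij}|\le4$, the number $A_{ij}-B^0_{ij}-\rho e$ lies between $\Delta_{ij}$ and $\Delta_{ij}+8\sigma\rho$. Since $8\rho\le w/H$, inequality (1) and unimodality bound its loss by $2^\ell Ht$. Therefore $\mathrm{lo}_{ij\ell}\le X_{ij}-3$ and $\mathrm{hi}_{ij\ell}\ge X_{ij}+3$. ∎

### A.4 Proof of Lemma 2.4

If $w=\infty$, the cost is at most $abt=10s^2\Omega$ and the claim is clear. So assume $w<\infty$.

The fraction of discarded rows is at most
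$$\frac{10k}{s\theta}=\frac{12000Hk^4}{\sqrt s}\le\epsilon,$$
and the same holds for columns. The rank bound follows from $\operatorname{rank}B^0\le s$.

For a retained entry, let $\ell$ be the least level with $z_{ij\ell}\le\theta$. Then $4\Gamma\zeta_{ij\ell}\le1$. Steps 5 and 6 each contribute an error of at most 1, so (2) gives $\mathrm{lo}_{ij\ell}\le Y_{ij}\le\mathrm{hi}_{ij\ell}$. In particular, the set of integers in Step 4 is nonempty. By unimodality, the entry costs at most $2^\ell Ht$.

An entry whose least level is $\ell\ge1$ has $z_{ij,\ell-1}>\theta$. There are at most $ab\,2^{1-\ell}/\theta$ such entries. The total cost is thus at most $abHt(1+2L/\theta)$, which is the stated bound. ∎

### A.5 Proof of Theorem 1.4

The algorithm works in phases. A phase starts with the set $\mathcal R$ of unfinished rows and with all $n$ columns. It calls FitMost on $\mathcal R$ and the current columns, records the output, and keeps only the discarded columns for the next call.

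After at most $\lfloor\log n\rfloor+1$ calls, no column remains. By the choice of $\epsilon$, at least half of $\mathcal R$ was retained by every call. These rows are now finished, using the recorded outputs.

There are at most $\lfloor\log n\rfloor+1$ phases. So $B$ is assembled from $O(\log^2n)$ disjoint rectangles. Summing the bounds of Lemma 2.4 gives the claimed rank and cost.

If $\mathrm{OPT}_k(A)<\Omega$, then each call succeeds with probability at least $1/3$, by Lemmas 2.2 and 2.3. Allowing $O(\log n)$ attempts per call gives overall success probability $0.99$.

For tractability, use the loss $x\mapsto g(\lambda x)$, which has the same function $H_g$. Accept exactly when the algorithm succeeds. Success depends on $g,\lambda,\Omega$ and $\rho$ only through the case distinction in Step 1 and the tests in Step 4.

For fixed $a,b,e,\ell$, such a test asks whether $A_{ij}-B^0_{ij}$ lies in a fixed interval. This number is a rational of polynomial length, so two comparisons with hard-wired rationals answer the test. There are polynomially many choices of $a,b,e,\ell$. Finally, reduce the error probability by repetition, and fix random bits that work for all inputs. ∎

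## B Necessity of the One-Sided Triangle Inequality

### B.1 Doubling and the Function $H_g$

**Lemma B.1.** Let $g$ be unimodal.

1. Let $K\ge2$ be an integer. Suppose that for every $t$ there is a sign $\sigma$ such that $w(t)=\sup\{y\ge0:g(\sigma y)\le t\}$ and $g(2\sigma y)\le Kg(\sigma y)$ for all $y\ge0$. Then $H_g(L)\le K$ for all $L$.
2. If $g$ is even and violates the approximate triangle inequality, then $H_g(0)=\infty$.

*Proof.* For part 1, the point $y=\sigma w(t)/K$ satisfies $g(y)\le t$. If $\sigma x<0$, then $x+y$ lies between $x$ and $y$. If $\sigma x\ge0$, then $|x+y|\le2\max\{|x|,|y|\}$. In both cases $g(x+y)\le K\max\{g(x),t\}$.

For part 2, suppose that $H=H_g(0)$ is finite. If $0<w(t)<\infty$, apply (1) at $x=\sigma(1-\frac1{2H})w(t)$. This gives
$$w(Ht)\ge\Big(1+\frac1{2H}\Big)w(t),$$
which also holds when $w(t)\in\{0,\infty\}$. Iterating, $w(Kt)\ge3w(t)$ for $K=H^{4H}$.

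If $x>0$ and $t>g(x)$, then $w(Kt)\ge3x$, and so $g(2x)\le Kt$. Hence $g(2x)\le Kg(x)$. For an even unimodal loss, this implies $g(x+y)\le K\max\{g(x),g(y)\}$, a contradiction. ∎

Part 1 gives the first three rows of Table 1, and part 2 gives the last two. For the Gumbel loss, take $\sigma=-1$. We have $g(-y)\le g(y)$ for $y\ge0$. The function $y\mapsto g(-y)$ vanishes to second order at 0 and has decreasing second derivative, so $g(-2y)\le4g(-y)$.

### B.2 From Two Walls to a Hard Matrix

We use Warren's bound [War68]. If $u\ge v$, then $u$ real polynomials of degree at most 2 in $v$ variables realize at most $(8eu/v)^v$ sign patterns in $\{+,-\}^u$.

**Lemma B.2.** Let $g$ be unimodal and let $\alpha\ge1$. Let $N$, $r$, $L$, $H$, $M$ and $1/\eta\ge2$ be integers, with $Nr$ larger than an absolute constant, such that
$$H_g(L)>H\ge\max\{400\alpha N^4,\,4/\eta\},\qquad M\ge4^L(Nr)^5.$$
Put $n=NM$. There are $\lambda,\Omega,t>0$, with $0<w(t)<\infty$, and a map from $N$-vertex graphs $G$ to $n\times n$ integer matrices $A$, such that:

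1. if $G$ is $k$-colorable, then $\mathrm{OPT}_k(\lambda A)<\Omega$;
2. if no matrix of rank at most $r$ $\eta$-represents $G$, then $\mathrm{OPT}_r(\lambda A)>\alpha\Omega$;
3. each entry of $A$ depends on at most one adjacency bit of $G$, and has magnitude at most $\frac2\eta\big(1+2w(2^Lt)/w(t)\big)$.

*Proof.* **The walls.** Since $H_g(L)>H$, inequality (1) fails for both signs at some level $t$. Necessarily $0<w(t)<\infty$. Rescale the argument of $g$ so that $w(t)=2$.

There are points $x_+,x_-$ such that $t_\pm=\max\{g(x_\pm),t\}\le2^Lt$ and $g(x_\pm\pm2/H)>Ht_\pm$. By unimodality, $g>Ht_+$ everywhere to the right of $x_++2/H$. Likewise, $g>Ht_-$ everywhere to the left of $x_--2/H$.

Choose $x_0\in\{0,1\}$ so that $g\le t$ on $[x_0-1,x_0]$. Replace $x_+$ by $\max\{x_+,x_0\}$, rounded down to a multiple of $\eta/2$. Replace $x_-$ by $\min\{x_-,x_0-1\}$, rounded up to such a multiple. Keep $t_\pm$ unchanged. Then
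$$\begin{aligned}g&\le t_+\ \text{ on }[x_0-1,\,x_+],&\qquad g&>Ht_+\ \text{ on }[x_++\eta,\,\infty),\\ g&\le t_-\ \text{ on }[x_-,\,x_0],&\qquad g&>Ht_-\ \text{ on }(-\infty,\,x_--\eta].\end{aligned}\tag{3}$$

**The marking.** Mark the positions of $[M]^2$ independently. A position gets $+$ with probability $d_+=t/(2t_+)$, gets $-$ with probability $d_-=t/(2t_-)$, and is neutral otherwise. Charge it $t_+$, $t_-$ or $t$ accordingly. The expected charge per position is at most $2t$. So the total charge is at most $20tM^2$ with probability at least $0.9$.

Call $S\subseteq[M]^2$ a *threshold set* if $S=\{(i,j):Y_{ij}\le c\}$ for some real $c$ and some $Y$ of rank at most $r$. Increasing $c$ slightly makes all comparisons strict. Warren's bound, with $2Mr+1$ variables, shows that there are at most $(4eM)^{3Mr}$ threshold sets.

Call $S$ *large* if $|S|\ge M^2/(4N^2)$. By the Chernoff bound, a fixed large set has fewer than $d_\pm|S|/2$ marks of a given sign with probability at most $\exp(-M^2/(64\cdot2^LN^2))$. By the choice of $M$, the union bound over both signs and all large threshold sets is below $0.1$.

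Fix a marking with total charge at most $20tM^2$ in which every large threshold set $S$ has at least $d_\pm|S|/2$ marks of each sign.

**The matrix.** To each ordered pair of vertices $(u,v)$, assign an interval $[l_{uv},h_{uv}]$. It is $\{1\}$ if $u=v$, it is $\{0\}$ if $u$ and $v$ are adjacent, and it is $[0,1]$ otherwise.

The pair gets an $M\times M$ block. Its entries are $x_++l_{uv}$ at positions marked $+$, $x_-+h_{uv}$ at positions marked $-$, and $x_0$ at neutral positions.

All entries are multiples of $\eta/2$. We let $A$ consist of these integer multipliers, and absorb $\eta/2$ and the earlier rescaling into $\lambda$. Part 3 follows because $g(x_\pm)\le2^Lt$. Put $\Omega=21tn^2$.

**Completeness.** Given a $k$-coloring, let $B$ equal 1 on block $(u,v)$ if $u$ and $v$ have the same color, and 0 otherwise. Then $B$ has rank at most $k$, and its value on each block lies in $[l_{uv},h_{uv}]$. By (3) and the choice of $x_0$, each entry costs at most its charge. The total is at most $20tn^2<\Omega$.

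**Soundness.** Let $B$ have rank at most $r$. In each block, consider the two threshold sets $\{B\le l_{uv}-\eta\}$ and $\{B\ge h_{uv}+\eta\}$.

Suppose that none of these $2N^2$ sets is large. Choose one row and one column for each vertex, uniformly and independently. With probability more than $1/2$, the resulting $N\times N$ submatrix avoids all of the sets. It then $\eta$-represents $G$, contrary to assumption.

So one of the sets is large. By (3), its marks of the corresponding sign cost at least
$$Ht_\pm\cdot\frac{d_\pm M^2}{8N^2}=\frac{Htn^2}{16N^4}\ge25\alpha tn^2>\alpha\Omega.\qquad∎$$

For $e^{|x|}-1$ and $\cosh x-1$, one may take $L=0$ and the level $t$ with $w(t)=H^2$. For the insensitive loss, one may take $L=0$ and $t=H^{-2}$. These choices give the short rational scales mentioned in Section 1.1.

### B.3 Proof of Theorem 1.5

Changing $g$ by a bounded factor changes $\alpha$ by a bounded factor and does not affect the approximate triangle inequality. So we may assume that $g$ is even and unimodal. Part 1 then follows from Lemma B.1(1) and Theorem 1.4.

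For part 2, we have $H_g(0)=\infty$ by Lemma B.1(2). Take $D$ to be an integer, and apply Theorem 1.7 with
$$f=\big\lceil\sqrt{\log\log\nu}\big\rceil,\qquad m=8D(c_0+3).$$
Write $Q=2^{f^2}$. For large $\nu$, we have $\log\nu\le Q\le\log^2\nu$, $Z\le Q^{c_0+1}$ and $k\le Q^{c_0+2}$.

Let $M=2^k(Nr)^5$ and $n=NM$. Then $\log\nu\le k\le\log n\le Q^{c_0+3}$, and hence
$$(k\log n)^D\le Q^{2D(c_0+3)}=r.$$

Apply Lemma B.2 with $L=0$, $\alpha=\alpha(n)$ and a sufficiently large $H$. The entries of $A$ have magnitude at most $6/\eta\le2^n$. Tractability would thus give circuits of size $2^{\mathrm{polylog}\,\nu}$ for 3SAT, contradicting Hypothesis 1.3. ∎

### B.4 Proof of Theorem 1.6

A convex loss satisfies $g(x/2)\le g(x)/2$, and therefore $w(2t)\le2w(t)$. Part 1 follows directly from Theorem 1.4.

For part 2, there is $\beta\in(0,1]$ such that $\log H_g(L)\ge L^\beta$ for infinitely many $L$. Put $c_1=c_0+2$ and $\gamma=\beta/(2c_1)$. Fix an integer $D\ge1$. For each large such $L$, let $\nu$ be the largest integer with $(\log\nu)^{c_1}<L^\beta$.

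Apply Theorem 1.7 with $f=16D$ and $m=\lceil\log\nu\rceil$. For large $\nu$ we have $k\nu\le2^{4fm}$, and so $r\ge(k\nu)^D$. Also,
$$H:=\max\{400rN^4,\,4/\eta\}\le2^{(\log\nu)^{c_1}}<H_g(L).$$

Apply Lemma B.2 with $\alpha=r$ and $M=4^L(Nr)^5$. Since $L\le(2\log\nu)^{c_1/\beta}$, we have $\log n\le(\log\nu)^{1/\gamma}$ for large $\nu$. Consequently,
$$k^D2^{(\log n)^\gamma}\le k^D\nu\le r.$$

The entries of $A$ have magnitude at most $\frac2\eta(1+2C^L)$. This is at most $2^n$, because $n\ge4^L\nu$. Tractability would give circuits of size $2^{O((\log\nu)^{1/\gamma})}$ for 3SAT at infinitely many lengths $\nu$, contradicting Hypothesis 1.3. ∎

## C Hardness

This appendix proves Theorem 1.7. It does not involve $g$, and its notation is local. Given $f$, $m$ and $r=2^{\lfloor f^2m/4\rfloor}$, set
$$q=f^2,\qquad d=4q\,4^q,\qquad\delta=2^{-q-9}r^{-4d-4},\qquad\xi=\frac1{50dr^2}.$$

We use two standard results [ALM+98, Raz98].

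- **Label Cover.** For $\varepsilon\in(0,1/2)$, 3SAT reduces in time $\nu^{O(\log(1/\varepsilon))}$ to a bipartite graph with a map $\pi:\Sigma\to\Sigma'$ on each edge $(u,v)$, where $|\Sigma|,|\Sigma'|\le\varepsilon^{-O(1)}$. An edge is satisfied if $\pi$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\varepsilon$ fraction.
- **Parallel repetition.** If a two-prover game has answer sets of size at most 4 and value at most $11/12$, then its $h$-fold repetition has value at most $2^{-ch}$, for an absolute constant $c>0$.

### C.1 Equations Covered by Few Assignments

**Lemma C.1.** For $R\ge2$, 3SAT reduces in time $\nu^{R^{O(1)}}$ to a list of linear equations over $\mathbb F_2$, each on three distinct variables, such that:

1. if the formula is satisfiable, there are $R$ assignments such that each equation is violated by at most one of them;
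2. otherwise, every assignment satisfies fewer than $3/4$ of the equations.

*Proof.* Take Label Cover with $\varepsilon=1/(4R)$. Extend each map by $\pi(a,\rho)=(\pi(a),\rho)$ for $\rho\in[R]$.

Each right vertex $v$ has a table $T^1_v$ indexed by $\mathbb F_2^{\Sigma'\times[R]}$. Each left vertex $u$ has tables $T^2_u,T^3_u$ indexed by $\mathbb F_2^{\Sigma\times[R]}$. All tables are folded: $T(y+\mathbf1)=T(y)+1$, with one variable for each pair $\{y,y+\mathbf1\}$.

Choose an edge $(u,v)$ and vectors $x,y$ uniformly. For each $a\in\Sigma$, choose $\iota_a\in[2R]$ uniformly, and let $\mu(a,\rho)=1$ exactly when $\rho=\iota_a$. For every outcome of these choices, list the equation
$$T^1_v(x)+T^2_u(y)+T^3_u(y+x\circ\pi+\mu)=0.$$

Given a satisfying labeling, assignment $\rho$ evaluates each table index at the point $(\text{label},\rho)$. It violates the equation only if $\rho=\iota_a$, where $a$ is the label of $u$. This proves part 1.

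For part 2, suppose that an assignment satisfies at least $3/4$ of the equations. View the tables as $\pm1$-valued. Fourier expansion gives
$$\frac12\le\mathbb E_{u,v}\sum_S\widehat T^1_v(\pi_2S)\,\widehat T^2_u(S)\,\widehat T^3_u(S)\prod_{a\in\Sigma}\Big(1-\frac{|S_a|}R\Big).$$
Here $S_a=\{\rho:(a,\rho)\in S\}$, and $\pi_2S$ is the set of points with an odd number of preimages in $S$. By folding, only terms with $\pi_2S\ne\emptyset$ contribute.

The product over $a$ lies in $[0,e^{-|S|/R}]$. Cauchy–Schwarz and Parseval therefore give
$$\frac14\le\mathbb E_{u,v}\sum_S\widehat T^1_v(\pi_2S)^2\,\widehat T^2_u(S)^2\,e^{-2|S|/R}.$$

Let each vertex sample a set according to the squared Fourier coefficients of $T^2_u$ or $T^1_v$. It then takes the label part of a random element of that set. When the two sets are $S$ and $\pi_2S$, the edge is satisfied with probability at least $1/|S|\ge\frac2Re^{-2|S|/R}$. The expected satisfied fraction is at least $1/(2R)>\varepsilon$. Hence the formula is satisfiable. ∎

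### C.2 The Tests and the Graph

Choose an integer $h=O(\log(1/\delta))$ with $2^{-ch}\le\delta^2$. Apply Lemma C.1 with $R=mfh+1$.

Consider the following game. Alice receives a random equation and answers with values for its first two variables; the equation then determines the third. Bob receives a random one of the three variables and must give the same value as Alice. If the formula is unsatisfiable, this game has value at most $11/12$. Its $h$-fold repetition then has value at most $\delta^2$.

In the repeated game, Alice's answer is a vector $a\in\mathbb F_2^{2h}$. The answer required of Bob is an affine function of $a$, determined by the two questions.

A random *test* $\tau$ consists of:

- a question $b$ for Bob in the repeated game;
- questions $c_1,\dots,c_f$ for Alice, drawn independently conditioned on $b$;
- independent uniform vectors $x_1,\dots,x_f\in\mathbb F_2^h$ and $y_1,\dots,y_f\in\mathbb F_2^{2h}$.

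Write $a\mapsto M_ia+e_i$ for the affine function of the pair $(c_i,b)$. For each of the $q$ indices $l=(i,j)\in[f]^2$, the test has a *position* and a *bit*:
$$p_l(\tau)=(c_i,\;y_i+M_i^\top x_j),\qquad z_l(\tau)=\langle x_j,e_i\rangle.$$

Two tests *conflict* if, for some $l$, they have the same position and different bits. Let $\mathcal T$ be the set of possible tests. The graph $G$ has vertex set $\mathcal T^m$. Two vertices are adjacent if their tests conflict in some coordinate.

We have $R=2^{O(q)}m^2$, and $G$ can be built in time $\nu^{R^{O(1)}}$. Pad $G$ with isolated vertices so that its size $N$ depends only on $\nu,f,m$. Padding affects neither conclusion of the theorem, and we ignore these vertices below.

Set $\eta=\xi^{4m+3}/N$. For a large enough $c_0$, all size bounds of Theorem 1.7 hold, and $R\le Z$.

**Lemma C.2.** If the formula is satisfiable, then $G$ is $R\,4^{fm}$-colorable.

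*Proof.* A vertex involves at most $mfh<R$ equations. So some assignment $\rho\in[R]$ from Lemma C.1 satisfies all of them.

Let $a_c$ and $\bar a_b$ be the answers that this assignment gives to questions $c$ and $b$. Define a function on positions by $\sigma_\rho(c,y)=\langle y,a_c\rangle$. For each test in the vertex, we have $M_ia_{c_i}+e_i=\bar a_b$ for all $i$. Hence
$$z_{(i,j)}+\sigma_\rho(p_{(i,j)})=\langle y_i,a_{c_i}\rangle+\langle x_j,\bar a_b\rangle.$$

This $f\times f$ array is a row term plus a column term, so it takes at most $4^f$ values. Color the vertex by $\rho$ and its $m$ arrays. Within a color class, each bit is determined by its coordinate, index and position. So a color class contains no conflict. ∎

**Lemma C.3.** Suppose that the formula is unsatisfiable. For every nonempty $I\subseteq[f]^2$ and all functions $\phi_l$ from positions to $[-1,1]$,
$$\Big|\mathbb E_\tau\Big[(-1)^{\sum_{l\in I}z_l}\prod_{l\in[f]^2}\phi_l(p_l)\Big]\Big|\le\delta.$$

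*Proof.* Fix $(i,j)\in I$. Let $\omega$ consist of all pairs $(c_{i'},y_{i'})$ with $i'\ne i$, and all $x_{j'}$ with $j'\ne j$. Given $b$, the variable $\omega$ is independent of $(c_i,y_i,x_j)$.

The factors with index $(i,j')$, $j'\ne j$, do not depend on $x_j$. The factors in rows $i'\ne i$ do not depend on $(c_i,y_i)$. So the integrand has the form
$$\phi_{c_i}(y_i+M_i^\top x_j)\,(-1)^{\langle x_j,e_i\rangle}\,U_{b,\omega,c_i}(y_i)\,V_{b,\omega}(x_j),$$
where $\phi_c=\phi_{(i,j)}(c,\cdot)$ and $|U|,|V|\le1$.

Averaging over $y_i$ and $x_j$ gives $\sum_a\widehat\phi_{c_i}(a)\,\widehat U(a)\,\widehat V(M_ia+e_i)$. By Cauchy–Schwarz and Parseval, the square of the full expectation is at most
$$\mathbb E\sum_a\widehat\phi_{c_i}(a)^2\,\widehat V_{b,\omega}(M_ia+e_i)^2.$$

This is at most the success probability of the following strategy for the repeated game. On question $c$, Alice answers $a$ with probability $\widehat\phi_c(a)^2$. On question $b$, Bob samples $\omega$ and answers $\bar a$ with probability $\widehat V_{b,\omega}(\bar a)^2$. Any remaining probability is assigned arbitrarily. The game has value at most $\delta^2$. ∎

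### C.3 One Step of the Rank Argument

Assume from now on that the formula is unsatisfiable. The next inequality says that nearly independent blocks of a matrix cannot all carry much of its Frobenius norm.

**Lemma C.4.** Let $U_1,\dots,U_K$ and $V_1,\dots,V_K$ be symmetric matrices of operator norm at most 1. For every $X$,
$$\sum_j\|U_jXV_j\|_F^2\le2\|X\|_F^2+2\sum_{i<j}\|U_iXV_j\|_F^2.$$

*Proof.* The map $\psi(S)=I-(I+S)^{-1}$ preserves the order on positive semidefinite matrices. It satisfies $\psi(S)\preceq S$ and $\psi(S)\preceq I$. If $S\preceq I$, it also satisfies $\psi(S)\succeq S/2$.

Put $S_j=\sum_{i\le j}U_i^2$ and $W_j=\psi(S_j)-\psi(S_{j-1})$. Then $W_j\succeq0$, $\sum_jW_j\preceq I$, and $W_j\succeq\frac12U_j^2-S_{j-1}$. Since $XV_j^2X^\top\preceq XX^\top$,
$$\operatorname{tr}(W_jXX^\top)\ge\operatorname{tr}(W_jXV_j^2X^\top)\ge\frac12\|U_jXV_j\|_F^2-\sum_{i<j}\|U_iXV_j\|_F^2.$$
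Summing over $j$ proves the lemma. ∎

**Lemma C.5.** Let $X\in\mathbb R^{r\times r}$ satisfy $\|X\|\le1$. For every index $l$, position $p$ and bit $z$, let $P_{l,p,z}$ and $Q_{l,p,z}$ be orthogonal projectors on $\mathbb R^r$ with
$$\|P_{l,p,z}\,X\,Q_{l,p,1-z}\|_F\le\gamma.$$
For $\mathbf p=(p_l)$ and $\mathbf z=(z_l)$, define
$$\bar P_{\mathbf p,\mathbf z}=\frac1q\sum_lP_{l,p_l,z_l},\qquad\bar Q_{\mathbf p,\mathbf z}=\frac1q\sum_lQ_{l,p_l,z_l},\qquad F(\mathbf p,\mathbf z)=\|\bar P_{\mathbf p,\mathbf z}^{\,d}\,X\,\bar Q_{\mathbf p,\mathbf z}^{\,d}\|_F^2.$$
Then
$$\mathbb E_\tau F(\mathbf p(\tau),\mathbf z(\tau))\le3\cdot2^{-q}\|X\|_F^2+2^{q+1}\gamma^2+2^qr^{4d+2}\delta.$$

*Proof.* **Uniform bits.** Fix $\mathbf p$ and drop it from the notation. For each $l$, we have $I-P_{l,z_l}\preceq q(I-\bar P_{\mathbf z})$. Hence
$$\|(I-P_{l,z_l})\bar P_{\mathbf z}^{\,d}\|^2\le q\max_{0\le u\le1}(1-u)u^{2d}\le\frac q{2d}.$$
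The same bound holds for $Q$.

Suppose that $\mathbf z$ and $\mathbf z'$ differ at $l$. Inserting $P_{l,z_l}$ and $Q_{l,z'_l}$ on the two sides of $X$ gives
$$\|\bar P_{\mathbf z}^{\,d}X\bar Q_{\mathbf z'}^{\,d}\|_F^2\le\Big(2\sqrt{\tfrac q{2d}}\,\|X\|_F+\gamma\Big)^2\le4^{-q}\|X\|_F^2+2\gamma^2.$$

Apply Lemma C.4 to the $2^q$ bit patterns. There are fewer than $4^q/2$ pairs, so
$$\sum_{\mathbf z}F(\mathbf p,\mathbf z)\le3\|X\|_F^2+2\cdot4^q\gamma^2.$$
Thus the first two terms of the claimed bound suffice when $\mathbf z$ is uniform and independent of $\mathbf p$.

**The actual bits.** Write $F=\operatorname{tr}(\bar P^{2d}X\bar Q^{2d}X^\top)$. Expanding the averages expresses $F$ as an average of traces of products of $4d+2$ matrices. Each such trace is a sum of $r^{4d+2}$ products of entries, and every entry has magnitude at most 1.

Group the entries of each product by the index $l$. The product becomes a constant of magnitude at most 1 times $\prod_l\chi_l(p_l,z_l)$, where $|\chi_l|\le1$. Write $\chi_l(p,z)=\phi^0_l(p)+(-1)^z\phi^1_l(p)$, with $|\phi^0_l|,|\phi^1_l|\le1$, and expand.

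The term that uses every $\phi^0_l$ gives exactly the expectation for uniform independent bits. By Lemma C.3, each of the other $2^q-1$ terms has expectation at most $\delta$ in absolute value. So the two expectations of $F$ differ by at most $2^qr^{4d+2}\delta$. ∎

### C.4 Proof of Theorem 1.7

Completeness is Lemma C.2. For soundness, suppose that a matrix $B$ of rank at most $r$ $\eta$-represents $G$. By Lemma 2.1, we can write $B_{xy}=\langle u_x,v_y\rangle$ in $\mathbb R^r$, with $\|u_x\|_2\le\sqrt r$ and $\|v_y\|_2\le2\sqrt r$. Since $B_{xx}\ge1/2$, all these vectors have norm at least $1/(4\sqrt r)>\xi$.

**Approximate spans.** For $0\le i\le2m$, put $\theta_i=\xi^{2m+1-i}$. For a set $S$ of vertices, let
$$U_S=\sum_{x\in S}u_xu_x^\top,\qquad V_S=\sum_{x\in S}v_xv_x^\top.$$
Let $P_S^{(i)}$ and $Q_S^{(i)}$ be the spectral projectors of $U_S$ and $V_S$ onto the eigenvalues that are at least $\theta_i^2$.

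If $S'\subseteq S$ and $i'>i$, then $P^{(i')}_{S'}\preceq U_S/\theta_{i'}^2$. Compress both sides by $I-P^{(i)}_S$, and argue in the same way for $Q$. This gives
$$\|(I-P^{(i)}_S)P^{(i')}_{S'}\|\le\xi,\qquad\|(I-Q^{(i)}_S)Q^{(i')}_{S'}\|\le\xi.\tag{4}$$
If every vertex of $S$ is adjacent to every vertex of $T$, then
$$\|P^{(i)}_SQ^{(i)}_T\|_F^2\le\frac{\operatorname{tr}(U_SV_T)}{\theta_i^4}=\frac1{\theta_i^4}\sum_{x\in S,\,y\in T}B_{xy}^2\le\frac{N^2\eta^2}{\theta_0^4}=\xi^2.\tag{5}$$

**The potential.** A *node of depth $j$* is the set $S$ of vertices with a given prefix of $j$ tests. Define
$$\Phi(S)=\|P^{(2j)}_SQ^{(2j)}_S\|_F^2.$$
The root has $\Phi\le r$. A node of depth $m$ is a single vertex $x$, and
$$\Phi(\{x\})=\frac{\langle u_x,v_x\rangle^2}{\|u_x\|_2^2\|v_x\|_2^2}\ge\frac1{16r^2}.\tag{6}$$

**Descent.** Let $S$ have depth $j<m$. Write $P=P^{(2j)}_S$, $Q=Q^{(2j)}_S$ and $X=PQ$.

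Let $S_{l,p,z}\subseteq S$ consist of the vertices whose next test has position $p$ and bit $z$ at index $l$. Let $P_{l,p,z}$ and $Q_{l,p,z}$ be the projectors of this set at threshold index $2j+1$.

Every vertex of $S_{l,p,z}$ is adjacent to every vertex of $S_{l,p,1-z}$. By (4) and (5),
$$\|P_{l,p,z}XQ_{l,p,1-z}\|_F\le\|P_{l,p,z}Q_{l,p,1-z}\|_F+2\xi\sqrt r\le3\xi\sqrt r.$$
So Lemma C.5 applies with $\gamma=3\xi\sqrt r$.

Let $S_\tau$ be the child of $S$ whose next test is $\tau$. Let $P',Q'$ be its projectors at index $2j+2$, and let $\bar P,\bar Q$ be the averages in Lemma C.5 for this test.

The child is contained in $S$ and in every $S_{l,p_l(\tau),z_l(\tau)}$. By (4), $\|P'(I-P)\|\le\xi$ and $\|P'(I-\bar P)\|\le\xi$. The latter gives $\|P'(I-\bar P^d)\|\le d\xi$. The same bounds hold for $Q$. Therefore
$$\|P'-P'\bar P^dP\|\le(d+1)\xi,\qquad\|Q'-Q\bar Q^dQ'\|\le(d+1)\xi.$$
It follows that $P'Q'$ is within $2(d+1)\xi\sqrt r$ of $P'(\bar P^dX\bar Q^d)Q'$ in Frobenius norm. Hence
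$$\Phi(S_\tau)\le2F(\mathbf p(\tau),\mathbf z(\tau))+8(d+1)^2\xi^2r.$$

Take expectations and apply Lemma C.5. Since $36\cdot2^q+8(d+1)^2\le10d^2$, we obtain
$$\mathbb E_\tau\Phi(S_\tau)\le6\cdot2^{-q}\,\Phi(S)+10d^2\xi^2r+2^{q+1}r^{4d+2}\delta\le2^{3-q}\,\Phi(S)+\frac1{125r^2}.$$

**Conclusion.** Start at the root and always move to a child of least potential. After $m$ steps we reach a vertex $x$ with
$$\Phi(\{x\})\le2^{-(q-3)m}\,r+\frac2{125r^2}.$$
Since $q\ge36$ and $r\le2^{qm/4}$, we have $2^{(q-3)m}\ge32r^3$. The right side is therefore at most
$$\frac1{32r^2}+\frac2{125r^2}<\frac1{16r^2}.$$
This contradicts (6). ∎
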